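# One Comparison per Entry for the Assignment Problem

Claude

*Autonomous unpublished manuscript*

Balinski's signature method solves an $n$ by $n$ assignment problem with $O(n^3)$ comparisons and additions. This paper describes a randomized method for arbitrary real costs that is always correct and makes, in expectation, $n^2+O(n^{1.998})$ comparisons and $O(n^2)$ additions and subtractions. Every always-correct method using these operations needs at least $(n-1)^2$ comparisons. Only operations on the costs are counted. The bookkeeping that chooses them takes exponential time, so the result concerns decision trees and is not a bound on running time.

"Measure twice, cut once."

PROVERB.

HOW often must one look at the costs to find an optimal assignment? Balinski [1985] showed that $(n-1)(n-2)/2$ pivots and $O(n^3)$ comparisons and additions are enough, and that from his initial tree the number of pivots cannot be lowered. The number of comparisons and additions can. I show that on average little more than one comparison per entry will do, together with a bounded number of additions per entry. This is best possible in order and, for comparisons, in the leading constant.

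The cubic count is also that of Edmonds and Karp [1972], Goldfarb [1985] and Akgül [1988]. For integer costs of polynomial size there are algorithms whose running times, up to logarithmic factors, are $n^{5/2}$ (Gabow and Tarjan [1989]) and $n^2$ (van den Brand et al. [2020]; see also Chen et al. [2022]). These bounds grow with the length of the numbers. For real data, shortest paths with negative lengths can now be found in almost linear time (Hair et al. [2026]). For the assignment problem with real costs, however, I know of no published bound $O(n^{3-\delta})$ with $\delta>0$, even on the number of comparisons alone.

Counting only the operations on the data goes back, for shortest paths, to Fredman [1976]. Kane et al. [2019] obtained nearly optimal counts for problems decided by the signs of short sums. An assignment is a long sum, and their general theorem gives $n^3$ times a power of $\log n$ for it. I use their theorem as a tool, on a vanishing fraction of the entries.

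There is a price. Balinski's count is also a running time, and mine is not. Nor is the method a simplex method. What it establishes is the true number of comparisons and additions that the problem requires.

The method has two main ideas. First, one pass over the matrix lays a "floor" under the costs, which *every* feasible dual solution reaches in only about $n$ places. After that, an augmentation costs little more than $n$ operations. Second, a few randomly chosen columns, once suitably priced, lead to an exactly feasible dual solution from which only $O(n^{0.98})$ augmentations are expected to remain.

## 1. GROUND RULES

The problem is to find a permutation $\sigma$ that minimizes $\sum_i c_{i\sigma(i)}$. An *operation* is an addition, a subtraction or a three-way comparison of numbers obtained from the costs. Everything else, including random choices, is *bookkeeping* and is free. The symbol $\tilde O$ hides powers of $\log n$. I assume $n$ is large and fix

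$$\epsilon=1/400,\qquad \ell=799,\qquad h=2\ell+1.$$

A *potential* $\mathbf q=(\mathbf u,\mathbf v)$ gives the entry $f=(i,j)$ the value $q_f=u_i+v_j$. The entry is *violated* if $q_f>c_f$ and *tight* if $q_f=c_f$. A potential that violates no entry is *feasible*. An assignment made of tight entries of a feasible potential is optimal.

Add $\eta^t$ to the $t$th cost, for a sufficiently small $\eta>0$. This takes no operations: every number compared is one of finitely many known integer combinations of the costs, so bookkeeping breaks the ties. An optimal assignment of the perturbed problem is optimal for the original one. I may therefore assume that the tight entries of any potential form a forest, and so number fewer than $2n$.

A *$t$-sum* is a signed sum of at most $t$ terms, repetitions allowed. Three known facts will be used.

**(A)** For fixed $t$, the signs of all $t$-sums of $N$ given reals can be determined with $N(\log N)^{O(1)}$ operations (Kane et al.).

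**(B)** Let a function be defined on pairs from two sets that undergo insertions and deletions. A minimizing pair can be maintained with a polylogarithmic amortized number, per change, of comparisons, evaluations and *neighbor queries*. Such a query asks for the best partner of one element within a given subset of the other side (Eppstein [1995]).

**(C)** Any $s$ affine functions on $\mathbb R^d$ take at most $(2s+1)^d$ vectors of signs.

In a directed multigraph, a *detour* for an arc $f$ is an $h$-sum $\lambda$ of arcs that, viewed as a flow, carries one unit from the tail of $f$ to its head.

**LEMMA 1.** *Let the arcs of a loopless directed multigraph on $V$ nodes carry numbers $s_f\ge0$. There is a set $B$ of $O(V^{1+\epsilon})$ arcs such that every arc $f$ has a detour $\lambda$ in $B$ with $0\le\lambda\cdot\mathbf s\le s_f$.*

*Proof.* Take the arcs in nondecreasing order of $s_f$. Keep an arc unless its ends are already joined, ignoring directions, by a path of at most $\ell$ kept arcs. This is the greedy spanner of Althöfer et al. [1993]. Its girth exceeds 800, so it has $O(V^{1+1/400})$ arcs. A kept arc is its own detour.

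For a rejected arc $f$, let $\pi_f$ be its signed path and let $\mu\le s_f$ be the number on the last arc kept before it. Put $a_f=\pi_f\cdot\mathbf s$ and $\rho_f=s_f-a_f$. Then $|a_f|\le\ell\mu$ and $\rho_f\ge-\ell\mu$.

Classify the rejected arcs by that last kept arc, and by which of the intervals

$$[t\mu,(t+1)\mu)\quad(-\ell\le t<\ell),\qquad [\ell\mu,\infty)$$

contains $\rho_f$. Let $B$ consist of the kept arcs and one arc $g$ of least $\rho_g$ from each class.

For $f$ in the class of $g$, take $\lambda=\pi_f+g-\pi_g$. Then

$$\lambda\cdot\mathbf s=a_f+\rho_g=s_f-(\rho_f-\rho_g)\le s_f.$$

In a bounded interval $\rho_f-\rho_g<\mu\le s_f$, and in the unbounded one $a_f+\rho_g\ge0$. Either way $\lambda\cdot\mathbf s\ge0$. ∎

The next lemma rests on the "stable lotteries" of Cheng et al. [2020].

**LEMMA 2.** *Let $\mathcal V$ be a nonempty finite family of functions from $m$ points to a totally ordered set, and let $T\ge1$ be an integer. There is a committee of at most $T(1+\log_2m)$ members such that each member of $\mathcal V$ exceeds the committee's maximum at no more than $2m/(T+1)$ points.*

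*Proof.* Among $T+1$ independent draws from any distribution on $\mathcal V$, the last is strictly largest at a given point with probability at most $1/(T+1)$. By the minimax theorem there is therefore a random $T$-tuple whose maximum each member of $\mathcal V$ exceeds at no more than $m/(T+1)$ points in expectation.

At each point take a median of that maximum. A function above the median is above the maximum with probability at least $1/2$, so each member is above the median at no more than $2m/(T+1)$ points. Now unite $\lfloor\log_2m\rfloor+1$ independent copies of the tuple. With positive probability their maximum reaches the median at every point. ∎

## 2. LAYING A FLOOR

This section contains the only pass over the whole matrix. Its purpose, to pay once so that later searches are cheap, resembles that of Larsen and Williams [2017] for Boolean matrices.

**THEOREM 1.** *With at most $n^2$ comparisons, at most $hn^2$ additions and subtractions, and $\tilde O(n^{2-\epsilon})$ expected further operations, one can find a matrix $\mathbf L\le\mathbf c$ and a set of "basic" entries with these properties.*

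*(i) Each $L_f$ is an $h$-sum of basic costs, and the signs of all $(2h^2+2h)$-sums of basic costs are known.*

*(ii) Except with probability $e^{-n}$, every feasible potential $\mathbf q$ has $L_f\le q_f$ for only $\tilde O(n^{1+3\epsilon})$ entries.*

*Proof.* Choose a set $B$ of $O(n^{1+\epsilon})$ entries, the bound being that of Lemma 1 for $2n$ nodes. Choose also arbitrary trial values for these entries, and a potential $\mathbf q$. Attach to each entry $f$ the formal $h$-sum over $B$ whose trial value is least among those that are at least $q_f$. Break ties in a fixed order, and use $+\infty$ if there is no such sum. Call any table of formal sums obtained in this way an *expert*.

Given $B$, an expert is determined by the signs of $n^{O(1)}$ linear functions of $|B|+2n$ variables. By (C) there are at most $e^\Lambda$ experts, with $\Lambda=O(n^{1+\epsilon}\log n)$. The family of experts does not depend on $\mathbf c$.

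Let $\theta_f$ be the value at the true costs of the sum that expert $\theta$ attaches to $f$. Call $f$ *bad* for $\theta$ if $\theta_f>c_f$.

Put each entry in a *pool* independently with probability $n^{-\epsilon}$, and apply (A) to the $2h$-sums of pool costs. An expert is *qualified* if it uses only pool entries and at most $2n$ pool entries are bad for it. Bookkeeping can now identify the qualified experts and compare any two of them at any entry.

Let $b=8(\Lambda+n)n^\epsilon$. By Chernoff's bound, an expert with $b$ or more bad entries qualifies with probability at most $e^{-\Lambda-n}$. So, except with probability $e^{-n}$, every qualified expert has fewer than $b=\tilde O(n^{1+2\epsilon})$ bad entries.

Every feasible $\mathbf q$ lies strictly below some qualified expert. To see this, increase all the $u_i$ by a positive amount smaller than every positive slack $c_f-q_f$, obtaining $\mathbf q^+$. Apply Lemma 1 to the pool entries that are not tight for $\mathbf q$, viewed as arcs from rows to columns with $s_f=c_f-q_f^+$. Each has a detour $\lambda$ in $B$ with

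$$q_f^+\le\lambda\cdot\mathbf c=q_f^++\lambda\cdot\mathbf s\le c_f.$$

The expert defined by $B$, the true costs and $\mathbf q^+$ has $\theta_f>q_f$ everywhere. Its only bad pool entries are tight ones, so it is qualified.

Apply Lemma 2 to the qualified experts with $T=\lceil n^{1-3\epsilon}\rceil$. For each $f$, bookkeeping knows which committee member is largest. Evaluate that one sum, call it $M_f$, compare it with $c_f$, and put $L_f=\min(M_f,c_f)$.

The basic entries are those of the pool and those with $c_f<M_f$. The latter are bad for some committee member, so there are $\tilde O(Tb)=\tilde O(n^{2-\epsilon})$ of them. A second use of (A) gives (i). The exceptional event adds a negligible amount to the expected count.

For (ii), take a qualified $\theta$ above $\mathbf q$. If $L_f\le q_f$, then either $f$ is tight or $M_f\le q_f<\theta_f$. There are at most $2n+2n^2/T$ such entries. ∎

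From now on I assume that (ii) holds. Its failure affects only the count, and is dealt with in Section 5. The next two lemmas also hold with rows and columns exchanged. The first adapts the sample-and-infer argument of Kane et al.

**LEMMA 3.** *Given numbers $y_j$ for a set of $m$ columns, one can sort the numbers $L_{ij}-y_j$ within every row $i$ with $\tilde O(m^{1+\epsilon})$ expected operations in all.*

*Proof.* For each $i,j,j'$ there is a *question*: to establish $y_{j'}-y_j\le L_{ij'}-L_{ij}$, or else the same inequality with $j$ and $j'$ exchanged. Represent the displayed inequality by an arc $f$ from $j$ to $j'$, of length $\omega_f=L_{ij'}-L_{ij}$ and slack $s_f=\omega_f-y_{j'}+y_j$. Each question has an orientation with nonnegative slack.

Let $r=O(m^{1+\epsilon})$ be the bound of Lemma 1. Draw $2r$ open questions uniformly and independently, orient them, compute their slacks, and apply (A) to the $h$-sums of these slacks.

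A question is *settled* if one of its two arcs $f$ has a detour $\lambda$ among the drawn arcs with

$$\lambda\cdot\mathbf s\ge0\qquad\text{and}\qquad\lambda\cdot\boldsymbol\omega\le\omega_f.$$

The first condition is known from (A) and the second from Theorem 1(i). The second is equivalent to $\lambda\cdot\mathbf s\le s_f$, so together they prove $s_f\ge0$.

Among $2r+1$ draws, Lemma 1 shows that at least $r+1$ are settled by the others. By symmetry, a round settles at least half of the open questions in expectation, so $O(\log n)$ rounds are expected.

In each row the established inequalities form a tournament. A Hamiltonian path in it is a sorted order. ∎

**LEMMA 4.** *Given $\mathbf v$ and a partition of the columns into $g$ groups, one can find the minimum of $c_{ij}-v_j$ over each group, for every row, with $\tilde O(gn^{1+3\epsilon})$ expected operations.*

*Proof.* Sort the $L_{ij}-v_j$ by Lemma 3. For one row and one group, inspect the entries in that order. Stop when the next $L_{ij}-v_j$ is at least the best $c_{ij}-v_j$ found. If $u_i$ is the true minimum, every inspected entry has $L_{ij}\le u_i+v_j$.

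For a fixed group these $u_i$, together with $\mathbf v$ on the group and sufficiently low values elsewhere, form a feasible potential. Theorem 1(ii) therefore bounds the number of inspections in that group. ∎

**LEMMA 5.** *Given a feasible potential and a matching of fewer than $n$ tight entries, one can find a feasible potential with a larger tight matching using $\tilde O(n^{1+3\epsilon})$ expected operations.*

*Proof.* Recall the Hungarian search. An unmatched row receives the label 0. Among pairs of a labeled row $i$ and an unlabeled column $j$, one of least *key* $d_i+c_{ij}-u_i-v_j$ is chosen. Its key becomes the label $d_j$ of the column, and of the row matched to it. The labels do not decrease, and the search ends when an unmatched column receives a label $D$.

Put $d_j=D$ for the unlabeled columns. Set $v'_j=v_j-D+d_j$ for all columns, $u'_i=u_i+D-d_i$ for labeled rows, and $u_i'=u_i$ for the other rows. The potential $\mathbf q'$ is feasible, and the augmented matching is tight for it.

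Following Vaidya [1989], treat each choice as a closest pair problem. Give each unexamined pair the *estimate* $d_i+L_{ij}-u_i-v_j$, and maintain the least estimate by (B). Keep the examined pairs in a heap by their true keys, discarding those whose columns become labeled.

If the least estimate is no greater than every key in the heap, examine that pair. Its estimate becomes $+\infty$, which is arranged by deleting and reinserting its row. Otherwise the top of the heap is the correct choice.

When $(i,j)$ is examined, its estimate is at most every current key, hence at most $d_j$. This says that $L_{ij}\le u'_i+v'_j$. So only $\tilde O(n^{1+3\epsilon})$ pairs are examined.

It remains to answer the neighbor queries. One use of Lemma 3 with $\mathbf v$ makes all queries from rows free. For queries from columns, keep the labeled rows in $O(\log n)$ blocks whose sizes are distinct powers of 2, merging blocks as in a binary counter. Apply Lemma 3 to the numbers $u_i-d_i$ of each block when it is formed. This costs $\tilde O(n^{1+\epsilon})$ in all, and a query then compares one candidate from each block. ∎

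Applied $n$ times, Lemma 5 just misses the goal. Most of the augmentations must be avoided.

## 3. SPARSE MARKETS

In a *market*, every row must be assigned to a column through an admissible entry. An ordinary column $j$ has a positive integer *capacity* $b_j$. A *pinned* column has unlimited capacity and a fixed charge $\pi_j\ge0$ per row. Total cost plus charges is to be minimized. All markets below are feasible and have capacities $n^{O(1)}$.

An *equilibrium* consists of an assignment $\sigma$ and prices $\mathbf p\ge0$ such that:

- $p_j=\pi_j$ on pinned columns;
- every ordinary column of positive price is full;
- every row pays $u_i=c_{i\sigma(i)}+p_{\sigma(i)}$, the least of its admissible $c_{ij}+p_j$.

Equilibria are exactly the pairs of optimal primal and dual solutions. The associated potential is $(\mathbf u,-\mathbf p)$.

Sparse markets can be solved by deleting arcs on the evidence of rounded costs, as in Tardos [1985]. The difficulty is to keep the rounded costs up to date. For this I use a cycle basis in which each arc lies on few cycles (compare Freedman and Hastings [2021]), and maintain it under deletions.

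**THEOREM 2.** *An equilibrium of a market with $n$ rows, $O(n)$ columns and $E\ge n$ admissible entries can be found deterministically with $\tilde O(E)$ operations.*

*Proof.* Form an acyclic network on $V=O(n)$ nodes. Rows supply one unit, ordinary columns demand their capacities, and a root supplies the balance. There is an arc of cost 0 from the root to each ordinary column. An entry in an ordinary column is an arc from its row to that column. An entry in a pinned column is an arc from its row to the root, of cost $c_{ij}+\pi_j$.

Increase the net demand of each nonroot node by $1/V$, adjusting the root. The problem stays feasible, and no nonempty proper set of nodes has total demand 0. Every feasible spanning tree is therefore nondegenerate, and the node potentials of an optimal one are dual feasible. The unperturbed flows on that tree are integers greater than $-1$, so the tree gives an equilibrium. Multiply the demands by $V$. Tree flows are now integers bounded by some $U=n^{O(1)}$.

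I maintain a subnetwork $G$, initially the whole, that contains an optimal tree. Cycles ignore directions, and the *value* of a cycle is its signed cost. The *rank* of a graph is the dimension of its cycle space.

*A tower of cycles.* A graph of rank $\nu$ contains at least $2\alpha\nu$ arc-disjoint cycles, where $\alpha=\Theta(1/\log n)$ (Erdős and Pósa [1962]). Indeed, after pruning leaves and suppressing nodes of degree 2 there is a cycle of length $O(\log n)$, whose removal lowers the rank by $O(\log n)$.

Let $\tau_0$ be the number of arcs, let $\tau_t=(1-\alpha)^t\tau_0$, and let $D=O(\log^2n)$ be the first index with $\tau_D<1$. Maintain spanning subgraphs

$$G=G_0\supseteq G_1\supseteq\dots\supseteq G_D,\qquad \operatorname{rank}G_t\le\tau_t.$$

Each arc of $G_t\setminus G_{t+1}$ *owns* a cycle whose other arcs lie in $G_{t+1}$, and the cycles of one level are arc-disjoint. Thus all the $G_t$ are connected, and $G_D$ is a spanning tree. To *rebuild from $t$*, pack cycles in $G_t$, remove one arc of each to obtain $G_{t+1}$, and continue down to $G_D$. Begin by building from 0.

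When an arc is deleted, at most one cycle of each level is destroyed. Add the owner of each such cycle, unless it is the deleted arc, to all the later subgraphs. No rank grows by more than $D$. If some rank bound now fails, rebuild from the least $t$ with $\operatorname{rank}G_{t+1}>\tau_{t+1}$.

A freshly built $G_{t+1}$ has rank at most $\tau_{t+1}-\alpha\tau_t$. So more than $\alpha\tau_t/D$ deletions occur before it causes a rebuilding.

The values of the new cycles cost $\tilde O(\tau_t)$ operations. To see this, keep the Euler tour of $G_D$, with signed costs, in a balanced tree of partial sums (Henzinger and King [1999]). An exchange of tree arcs, or the computation of one reduced cost, takes $O(\log n)$ additions. The old and new trees differ in $O(\tau_t)$ arcs. The value of a cycle is the signed sum of the reduced costs of its nontree arcs, and $G_t$ has at most $\tau_t$ nontree arcs, each used at most once per level.

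Over all deletions, then, $N=\tilde O(E)$ cycle values are computed with $\tilde O(E)$ operations.

*Rounding.* Keep all the nonzero absolute values ever computed in a sorted list. Record the ratio of each to its successor with error at most $2^{-P}$. By binary search and long division, an insertion takes $O(\log N+P)$ operations.

Let $\Gamma$ be the largest absolute value of a current cycle. If $\Gamma>0$, products of recorded ratios give each current value, divided by $\Gamma$, to within $N2^{-P}$. Reduced costs vanish on $G_D$, and that of an owner is determined by the value and the other arcs of its cycle. Induction from level $D$ to level 0 gives every reduced cost, divided by $\Gamma$, to within $V^DN2^{-P}$. With $P=O(\log^3n)$ this error is at most $\gamma=1/(8V^2U)$. These approximations take no further operations.

*Deleting.* Solve the problem on $G$ with the approximate costs, which is bookkeeping. Some cycle has approximate value at least $1-V\gamma\ge1/2$ in absolute value. So one of its arcs has slack at least $1/(2V)$ in an optimal dual solution. An integer flow using that arc exceeds the approximate optimum by at least $1/(2V)$. A truly optimal tree flow exceeds it by at most $2\gamma VU=1/(4V)$. Hence the arc may be deleted.

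Eventually no cycle is left, or $\Gamma=0$. All reduced costs in $G$ then vanish, and any feasible tree of $G$ is optimal. ∎

## 4. PINNING A FEW PRICES

Put

$$k=\lceil n^{1/25}\rceil,\qquad w=\lceil n/k^4\rceil,\qquad \Delta=2kw,\qquad W=(k+2)(\Delta+1).$$

Note that $kW=O(n/k)$. Choose a set $X$ of $k$ columns uniformly at random. Give them capacity $W$ and the other columns capacity 1. This market is no easier to solve than the original problem. But one can find prices on $X$ that are exactly right for slightly different capacities.

**LEMMA 6.** *With $O(n^{1.96})$ expected operations one can find numbers $\pi_x$, $x\in X$, with the following property. Some unpinned market with all entries admissible, with $b_j=1$ off $X$ and $\sum_{x\in X}|b_x-W|\le\Delta$, has an equilibrium whose prices on $X$ are the $\pi_x$.*

*Proof.* Sample each entry with probability $n^{-1/2}$. By (C) there are only $n^{O(n)}$ possible sets of violated entries. So, except with probability $e^{-n}$, a potential that violates no sampled entry violates $\tilde O(n^{3/2})$ entries in all.

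Pin the columns of $X$ one at a time. To price the next column $x$, let $H$ consist of the sample and the diagonal, and perform $2\lfloor n/w\rfloor+1$ rounds in the manner of Clarkson [1995]. In each round, use Theorem 2 to find an equilibrium $(\sigma,\mathbf p)$ of the current market restricted to $H$, and add to $H$ all the entries that it violates. No entry is violated in two rounds. Pin $x$ at the *median* $\pi_x$ of its prices in these rounds.

For the analysis, let $(\sigma^-,\mathbf p^-)$ and $(\sigma^+,\mathbf p^+)$ be equilibria of the current market with all entries admissible and with the capacity of $x$ changed to $W-w$ and $W+w$, respectively.

Suppose a round has $p_x>p_x^-$. The columns of $S=\{j:p_j>p_j^-\}$ are ordinary, and full under $\sigma$. So at least $w$ rows have $j=\sigma(i)\in S$ and $j'=\sigma^-(i)\notin S$. For each of them,

$$c_{ij'}+p_{j'}\le c_{ij'}+p^-_{j'}\le c_{ij}+p_j^-<c_{ij}+p_j.$$

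The round thus violates at least $w$ of the $n$ entries of $\sigma^-$. There can be at most $\lfloor n/w\rfloor$ such rounds.

Suppose instead that $p_x<p_x^+$. The columns of $S=\{j:p_j<p_j^+\}$ are full under $\sigma^+$. So at least $w$ rows have $j=\sigma^+(i)\in S$ and $j'=\sigma(i)\notin S$, and

$$c_{ij}+p_j<c_{ij}+p_j^+\le c_{ij'}+p^+_{j'}\le c_{ij'}+p_{j'}.$$

Again there are at most $\lfloor n/w\rfloor$ such rounds. Therefore $p_x^+\le\pi_x\le p_x^-$.

The optimal cost is a convex, piecewise linear function of the capacity of $x$, with integer breakpoints. Its subgradients are the negatives of the equilibrium prices of $x$. Hence $\pi_x$ is an equilibrium price for some integer capacity $\beta$ with $|\beta-W|\le w$.

A unit change in this capacity can be accommodated optimally by changing the flow along one simple path between $x$ and the root of the network of Section 3. Such a path meets the root once. So it alters the *load*, or number of rows, of at most one pinned column, and by at most one.

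For a pinned column $y$, define $b_y$ to be its load if $\pi_y>0$, and the larger of its load and $W$ if $\pi_y=0$. Passing to capacity $\beta$ increases $\sum_y|b_y-W|$ over the earlier pins by at most $w$, and the new pin contributes at most $w$. After $k$ steps there is thus an equilibrium for which this sum is at most $2kw=\Delta$. It is also an equilibrium of the unpinned market with capacities $b_y$ on $X$.

There are $O(k^5)$ rounds, and $|H|=\tilde O(k^4n^{3/2})$. Theorem 2 therefore takes $\tilde O(n^{1.86})$ operations in all. To list the violated entries of a round, apply Lemma 4 with groups of about $n^{1/4}$ columns, and scan a group in a row only when its minimum shows a violation. This takes $\tilde O(n^{7/4+3\epsilon})$ operations per round, and $\tilde O(n^{1.9575})$ in all. An unlucky sample affects only the count, and negligibly in expectation. ∎

Let $(\sigma,\mathbf p)$ be the equilibrium of Lemma 6. The method knows its prices only on $X$, but these tell much about the rest. Put

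$$\bar u_i=\min_{x\in X}(c_{ix}+\pi_x),\qquad A=\{(i,j):j\notin X,\ c_{ij}+p_j\le\bar u_i\}.$$

**LEMMA 7.** *The expected size of $A$ is at most $n^2/k+2n$.*

*Proof.* Let $W'=W-\Delta-1$. For each set $Y$ of $k+1$ columns, fix an equilibrium of the market with capacity $W'$ on $Y$ and 1 elsewhere. Given $X$ and $j\notin X$, let $(\sigma',\mathbf p')$ be the one for $Y=X\cup\{j\}$, with capacities $\mathbf b'$. Then $b'_x<b_x$ for $x\in X$, and

$$\sum_l b'_l-\sum_l b_l\ge(k+1)W'-kW-\Delta-1=0.$$

I claim that $p_x-p'_x\le p_j-p'_j$ for every $x\in X$. Suppose not, and put $\delta=p_x-p'_x$. The set $S=\{l:p_l-p'_l\ge\delta\}$ contains $x$ but not $j$, so it has less capacity under $\mathbf b'$ than under $\mathbf b$.

On the other hand, a row assigned to $S$ by $\sigma$ is assigned to $S$ by $\sigma'$, since the columns of $S$ have become strictly cheaper relative to all the others. Moreover, if $S$ has unused capacity under $\sigma$, then some $p_l$ in $S$ is 0, so $\delta\le0$. Every column outside $S$ then has $p'_l>0$ and is full under $\sigma'$. All the unused capacity of the second market, which is at least that of the first, therefore lies in $S$. Thus neither the used nor the unused capacity of $S$ decreases, a contradiction.

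By the claim, $c_{ij}+p_j<\bar u_i$ implies that $j$ is the unique cheapest column of $Y$ for row $i$ at the prices $\mathbf p'$. Each pair $(Y,i)$ has at most one such column. Averaged over $X$, the number of these strict inequalities is at most

$$n\binom n{k+1}\Big/\binom nk\le n^2/k.$$

The equalities are tight entries of the potential $(\bar{\mathbf u},-\mathbf p)$, and number fewer than $2n$. ∎

**LEMMA 8.** *With $\tilde O(n^{1.99+3\epsilon})$ further expected operations, one can find a feasible potential and a tight matching that leaves $O(n^{0.98})$ rows unmatched in expectation.*

*Proof.* Let $K=\lceil n^{0.98}\rceil$, and divide the rows into groups of about $n^{0.01}$. In every column, find the group minima of $c_{ij}-\bar u_i$ by Lemma 4, and sort them. *Keep* the entries of the $K$ best groups, and let $\bar v_j$ be the next group minimum. There are $O(n^{1.99})$ kept entries, and every other entry has $c_{ij}\ge\bar u_i+\bar v_j$.

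Apply Theorem 2 to the market on the kept entries with unit capacities and costs $c_{ij}-\bar v_j$, enlarged by one extra column pinned at price 0 that costs $\bar u_i$ to row $i$. Its equilibrium has $\mathbf u^\circ\le\bar{\mathbf u}$ and $\mathbf p^\circ\ge0$. So the potential $(\mathbf u^\circ,\bar{\mathbf v}-\mathbf p^\circ)$ is feasible for *all* entries. Take a largest matching among its tight kept entries. The count of operations is as stated.

The optimal assignments of this market correspond to the matchings of maximum weight for $g_{ij}=\bar u_i+\bar v_j-c_{ij}$ on the kept entries, and all of them are tight. It suffices to show that one of them is large.

Call $j\notin X$ *good* if column $j$ contains at most $K$ entries of $A$. Then all those entries are kept, and $\bar v_j>-p_j$. An entry of $\sigma$ outside the columns $X$ belongs to $A$, since the payment $u_i$ of its row is at most $\bar u_i$. So the entries of $\sigma$ in good columns form a matching $N$ of kept entries, with

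$$|N|\ge n-(kW+\Delta)-|A|/K.$$

By Lemma 7 the expectation of $n-|N|$ is $O(n^{0.98})$.

Put $y_i=\bar u_i-u_i$ for rows and $z_j=\max(0,\bar v_j+p_j)$ for columns. These numbers are nonnegative, and $g_{ij}\le y_i+z_j$, with equality on $N$. Let $M$ be a largest matching among those of maximum weight. If $|M|<|N|$, their symmetric difference contains a path that augments $M$. The entries of $N$ on this path cover all its nodes, so they weigh at least as much as those of $M$. Augmenting contradicts the choice of $M$. ∎

## 5. THE METHOD AND ITS COUNT

The method has four steps.

(i) Lay the floor (Theorem 1).

(ii) Price $k$ random columns (Lemma 6).

(iii) Find a feasible potential with a large tight matching (Lemma 8).

(iv) Augment until the matching is an assignment (Lemma 5).

**THEOREM 3.** *For every real $n$ by $n$ matrix, the method returns an optimal assignment. Bookkeeping aside, it makes in expectation at most $n^2+O(n^{1.998})$ comparisons and $O(n^2)$ additions and subtractions.*

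*Proof.* Whatever the random choices, $\mathbf L\le\mathbf c$, the searches of Section 2 give correct answers, and step (iii) gives a feasible potential. So the method ends with a tight assignment of a feasible potential.

Apart from the single pass in step (i), the expected counts of the four steps are

$$\tilde O(n^{2-\epsilon}),\qquad O(n^{1.96}),\qquad\tilde O(n^{1.99+3\epsilon}),\qquad\tilde O(n^{0.98}\cdot n^{1+3\epsilon}).$$

Each is $\tilde O(n^{1.9975})$. If property (ii) of Theorem 1 fails, which has probability at most $e^{-n}$, the expected count is still polynomial. ∎

**THEOREM 4.** *The leading term $n^2$ cannot be improved. Every always-correct method that only adds, subtracts and compares makes at least $(n-1)^2$ comparisons in every run.*

*Proof.* Consider a run on $\mathbf c$ that makes $t$ comparisons and returns $\sigma$. Each comparison tests the sign of a linear form in the costs. Let $\mathbf z$ be a matrix on which all $t$ forms vanish. With the same random choices, the method returns $\sigma$ on $\mathbf c+\lambda\mathbf z$ for every real $\lambda$. So all permutations have the same $\mathbf z$-cost.

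Comparing two permutations that differ by a transposition gives $z_{ij}+z_{i'j'}=z_{ij'}+z_{i'j}$, whence $z_{ij}=u_i+v_j$ for some $\mathbf u,\mathbf v$. Such matrices form a space of dimension $2n-1$. Therefore $n^2-t\le2n-1$. ∎

## 6. REMARKS

Theorems 3 and 4 show that the randomized comparison complexity of the assignment problem is $(1+o(1))n^2$, and that the total number of operations required is $\Theta(n^2)$. Solving the problem thus takes asymptotically fewer comparisons than sorting its costs. It takes about as many as finding the smallest cost.

The constants are large, and I have not tried to optimize the exponents. The more serious obstacle to computing with the method is the committee of Theorem 1, which is chosen from exponentially many experts. The bookkeeping of Theorem 2, by contrast, is polynomial. Applied to the whole matrix, that theorem gives a deterministic polynomial-time method with $\tilde O(n^2)$ operations on the costs.

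I do not know whether $O(n^2)$ operations suffice without randomization, or with polynomial bookkeeping.
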